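# Gradient flow in the Gaussian covariate model: closed equations and the number of order parameters for finite spectra

Claude

*Autonomous unpublished manuscript*

## Abstract

High-dimensional learning curves of online algorithms often solve a few ordinary differential equations. When the training set is reused, the known descriptions involve memory kernels or double contour integrals instead. In this work, we ask how many order parameters such a curve needs. We consider the limiting curves of gradient flow, started at zero, in the Gaussian covariate model whose student covariance has $p$ distinct nonzero eigenvalues, and we derive an explicit closed system of differential equations for them. We then find the smallest dimension of a system with algebraic right-hand sides, linear or not, that generates the test error. For $p\ge2$ and almost every spectrum and teacher, it is exactly $2p^2+2p+4$. The training error never needs more than $4p+2$ order parameters, and neither does the test error of an isotropic teacher. For non-resonant spectra, isotropy is the only way to avoid the quadratic cost. It is also the only case in which the double contour integral can be rewritten with single ones, elementary functions and quadratures. The lower bounds rest on the computation of a differential Galois group.

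## 1 Introduction

### 1.1 Preliminaries

A classical success of the statistical physics of learning is the reduction of online training to ordinary differential equations for a few order parameters (Saad & Solla, 1995). The reduction extends to covariances with finitely many distinct eigenvalues (Yoshida & Okada, 2019). For linear regression it takes one equation per eigenspace.

Reusing the data changes the picture (Coolen & Saad, 2000). Dynamical mean field theory (DMFT) then gives non-Markovian equations for two-time functions (Celentano et al., 2021; Bordelon & Pehlevan, 2026; Nishiyama & Imaizumi, 2026). For least squares, random matrix theory offers another route. With an isotropic prior on the teacher, the test error is a single spectral integral (Ali et al., 2019; Advani et al., 2020). For general teachers, Bodin & Macris (2022) express it as a double contour integral. Atanasov et al. (2025) connect such two-point formulas with DMFT and explain why one-point resolvent methods do not reach them. Cheng (2026) proves non-asymptotic deterministic equivalents for spectral filters, including gradient flow.

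This paper starts from the formula of Bodin & Macris and their model with $p$ scales, and asks: *can the memory be traded for finitely many order parameters, and how many does it take?* The theory of holonomic functions (Zeilberger, 1990) shows that integrals of this kind satisfy some linear differential equation. It does not give the smallest one, and it does not say whether a nonlinear system could be much smaller. Xu et al. (2026) rule out a fixed finite closure for a family of attention models. We know of no earlier count of order parameters for training with reused data.

### 1.2 Model description

**Data and learning task.** A latent vector $\mathbf z\sim\mathcal N(0,I_d/d)$ has label $\mathbf z^TB\beta^*$, and the student predicts $\mathbf z^TA\beta$. With $n$ samples stacked in a matrix $Z$, the weights follow
$$\dot\beta=-\tfrac12\nabla_\beta\left(\|ZA\beta-ZB\beta^*\|^2+\lambda\|\beta\|^2\right),\qquad\beta_0=0,\quad\lambda\ge0 .$$
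Let $U=AA^T$, $V^*=B\beta^*\beta^{*T}B^T$, $\phi=n/d$, $\mathrm{Tr}_d=\lim\frac1d\mathrm{Tr}$ and $c_0=\mathrm{Tr}_d[V^*]$. Label noise is the part of $V^*$ in the kernel of $U$.

**Training and test error.** Define $\zeta_z$, with $\zeta_z\sim-z$ at infinity, and $f_2,\tilde f_1$ by
$$\begin{aligned}\zeta_z&=-z+\mathrm{Tr}_d[\zeta_zU(\phi U+\zeta_z)^{-1}],\qquad f_2(z)=c_0-\mathrm{Tr}_d[\zeta_zV^*(\phi U+\zeta_z)^{-1}],\\ \tilde f_1(x,y)&=\mathrm{Tr}_d\left[(\phi U+\zeta_x)^{-1}\big(\zeta_x\zeta_yV^*+\tilde f_1(x,y)\phi U^2\big)(\phi U+\zeta_y)^{-1}\right].\end{aligned}$$
With the entire function $k_t(z)=(1-e^{-t(z+\lambda)})/(z+\lambda)$, Result 2.1 of Bodin & Macris (2022) reads
$$\mathcal E_{\rm gen}(t)=c_0+\frac1{(2\pi i)^2}\oint\!\!\oint k_t(x)k_t(y)\tilde f_1(x,y)\,dx\,dy+\frac1{i\pi}\oint k_t(z)f_2(z)\,dz.\tag{1}$$
Their Result 2.4 gives the unpenalized training error $\mathcal E_{\rm train}$ by the same expression, with $\eta_x\eta_y\tilde f_1$ and $c_0-\eta_z(c_0-f_2)$ in place of $\tilde f_1$ and $f_2$, where $\eta_z=-z/\zeta_z$. We take these formulas as the definition of the limiting curves. All our results are theorems about these two functions.

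**Order parameters.** We say that $N$ order parameters generate a function $\mathcal E$ if, on some time interval, there are analytic functions $y_1,\dots,y_N$ such that $\mathcal E$ and all the $\dot y_i$ are algebraic functions of $(t,y_1,\dots,y_N)$. The equations may depend on the model in any way. We write $\operatorname{ord}\mathcal E$ for the least such $N$.

Let $\mathbb C(t)\langle\mathcal E\rangle$ be the field generated by $t$, $\mathcal E$ and its derivatives. Then
$$\operatorname{ord}\mathcal E=\operatorname{trdeg}_{\mathbb C(t)}\mathbb C(t)\langle\mathcal E\rangle .$$
Indeed, the functions algebraic over $\mathbb C(t,y_1,\dots,y_N)$ are closed under differentiation. Conversely, a transcendence basis can serve as order parameters.

### 1.3 Contributions

1. For every spectrum with $p$ distinct nonzero eigenvalues, we give explicit equations, local in time, for both learning curves (Results 2.1 and 2.4).
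2. For non-resonant spectra we prove a dichotomy (Result 2.2). The test error needs at most $4p+2$ order parameters if the teacher is isotropic, and at least $2p^2+2p+3$ otherwise. Generically the number is exactly $2p^2+2p+4$.
3. In the second case, we prove that (1) cannot be reduced to single contour integrals by algebraic operations, exponentials and quadratures (Result 2.3).

**Notations.** Contours are large positively oriented circles. A dot is a derivative in $t$. A prime is a derivative in $z$, except in $R'$ and $R''$. The all-ones vector is $\mathbf 1$.

## 2 Main results

**Assumptions 2.1 (Finite spectrum).** The nonzero eigenvalues of $\phi U$ are $0<u_1<\dots<u_p$, and their multiplicities divided by $n$ tend to $\nu_1,\dots,\nu_p>0$. We set $u_0=0$. With $P_j$ the projector on the eigenspace of $u_j$, the teacher weights $v_j=\mathrm{Tr}_d[P_jV^*]$ exist for $0\le j\le p$.

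These assumptions hold throughout. Define $q,r\in\mathbb R^p$ and $\kappa$ by
$$q_j=\nu_ju_j^2,\qquad r_j=u_jv_j,\qquad\kappa=\lambda+\sum_j\nu_ju_j .$$
The model is encoded by two rational functions:
$$R(w)=w+\kappa+\sum_{j=1}^p\frac{q_j}{w-u_j},\qquad\theta(w)=c_0+\sum_{j=1}^p\frac{r_j}{w-u_j}.$$
We call the teacher *isotropic* if $r$ is a multiple of $q$. These are the weights produced by an isotropic prior in the student's parameter space, together with any amount of label noise.

### 2.1 Closed equations for the test error

Let $S$ be the $2p\times2p$ matrix that sends $(x,y)\in\mathbb R^p\times\mathbb R^p$ to $(x^+,y^+)$, where
$$\begin{aligned}x_i^+&=(u_i+\kappa)x_i+q_iy_i+\sum_jq_jy_j+\sum_{j\ne i}q_j\frac{x_i-x_j}{u_i-u_j},\\ y_i^+&=(u_i+\kappa)y_i+2x_i+\sum_{j\ne i}q_j\left(\frac{y_i+y_j}{u_i-u_j}-2\frac{x_i-x_j}{(u_i-u_j)^2}\right).\end{aligned}$$
Let $\Pi(x,y)=y$ and $\psi_0=(\mathbf 1,0)$. The order parameters are two vectors $\psi,\tilde\psi\in\mathbb R^{2p}$, a matrix $X\in\mathbb R^{2p\times p}$, and four scalars $a,m,J,\mathcal E_{\rm gen}$. We abbreviate
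$$b=-\frac{\Pi\psi}t,\qquad\tilde b=-\frac{\Pi\tilde\psi}{2t},\qquad Q=\frac{(\Pi X)^T-\Pi X}{2t}.$$

**Result 2.1.** *The test error is given by the unique solution, continuous at $t=0$, of*
$$\begin{aligned}\dot\psi&=-S\psi+\Pi^Tb,&\psi(0)&=\psi_0,\\ \dot{\tilde\psi}&=-2S\tilde\psi+2\Pi^T\tilde b,&\tilde\psi(0)&=\psi_0,\\ \dot X&=-2SX+2\Pi^TQ+2\psi b^T-2\psi_0\tilde b^T,&X(0)&=0,\\ \dot a&=-q^Tb,\qquad\dot m=-r^Tb,&a(0)&=\kappa,\quad m(0)=c_0,\\ \dot J&=4(c_0q-\kappa r)^T\tilde b-4q^TQr+2(ar-mq)^Tb,&J(0)&=0,\\ \dot{\mathcal E}_{\rm gen}&=J-2r^T\tilde b,&\mathcal E_{\rm gen}(0)&=c_0.\end{aligned}\tag{2}$$
*In particular, $\operatorname{ord}\mathcal E_{\rm gen}\le2p^2+4p+4$.*

**Remark 1.** System (2) involves no fixed-point equation, contour or memory kernel. It has friction terms proportional to $1/t$, and a copy $\tilde\psi(t)=\psi(2t)$ of its first block running at double speed. The teacher enters only the four scalar equations.

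### 2.2 Minimal number of order parameters

Let $w_1,\dots,w_{2p}$ be the complex zeros of $R'$, with multiplicity, and let $s_k=R(w_k)$.

**Assumptions 2.2 (Non-resonance).** We have $p\ge2$. The differences $s_k-s_l$, over ordered pairs $k\ne l$, are pairwise distinct. The model is not at the ridgeless interpolation threshold, that is, $\lambda>0$ or $\sum_j\nu_j\ne1$.

**Result 2.2.**

1. *If the teacher is isotropic, then $\operatorname{ord}\mathcal E_{\rm gen}\le4p+2$.*
2. *Under Assumptions 2.2, every other teacher satisfies*
$$2p^2+2p+3\le\operatorname{ord}\mathcal E_{\rm gen}\le2p^2+2p+4 .$$
*The upper bound is attained if $w$, $\theta(w)$ and $1/R'(w)$ are linearly independent as functions on the $p+1$ zeros of $R$.*
3. *For every $p\ge2$ and $\lambda\ge0$, all the conditions of item 2 hold for Lebesgue-almost every $(u,\nu,v)$.*

The next result shows that the quadratic cost remains even if one-point spectral quantities are given for free. A *single integral* is a function
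$$t\mapsto\oint e^{-ctz}f(z,\zeta_z)\,dz,\qquad c>0,\quad f\text{ rational}.$$
A *single-integral field* is built from $\mathbb C(t)$ in two stages. First one adjoins finitely many single integrals and their derivatives. Then, finitely many times, one adjoins an algebraic function, a primitive or an exponential of what is already there.

**Result 2.3.** *Under Assumptions 2.2, $\mathcal E_{\rm gen}$ lies in some single-integral field if and only if the teacher is isotropic. For any other teacher, $\operatorname{trdeg}_LL\langle\mathcal E_{\rm gen}\rangle\ge2p(p-1)$ for every single-integral field $L$.*

### 2.3 Closed equations for the training error

**Result 2.4.** *Let*
$$\mathcal H(t)=v_0+\sum_{j=1}^pv_jb_j(t)+\sum_{j=1}^p(\lambda v_j-v_0\nu_ju_j)\int_0^tb_j(s)\,ds .$$
*Then*
$$\mathcal E_{\rm train}(t)=\mathcal H(2t)+2\lambda\int_0^t\big(\mathcal H(2s)-\mathcal H(s)\big)\,ds .$$
*Hence $\operatorname{ord}\mathcal E_{\rm train}\le4p+2$ for every teacher, and $\operatorname{ord}\mathcal E_{\rm train}\le2p+1$ if $\lambda=0$.*

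**Remark 2.** Bodin & Macris note that the relation $\mathcal E_{\rm train}=\eta_{-\lambda}^2\mathcal E_{\rm gen}$, valid at $t=\infty$, does not carry over to finite times. The training error always lies in a single-integral field. So for non-resonant spectra and non-isotropic teachers, no finite-time replacement can be built from the operations of Result 2.3. Convolutions in time are not among these operations, so this is consistent with the two-frequency relation of Atanasov et al. (2025).

## 3 Applications and examples

### 3.1 Regression of a noisy linear function

**Model.** The student has white inputs, with $\phi_0$ samples per parameter. Thus $p=1$, $u_1=\phi_0$ and $\nu_1=1/\phi_0$, and every teacher is isotropic.

**Analytic result.** The first line of (2) is a Bessel equation. It returns the classical Laplace transform of the Marchenko–Pastur law:
$$b(t)=e^{-(1+\phi_0+\lambda)t}\,\frac{I_1(2\sqrt{\phi_0}\,t)}{\sqrt{\phi_0}\,t}.$$
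Here, and for any $p$ when $r=\mu q$, the system integrates to
$$\mathcal E_{\rm gen}(t)=\mu\,a(2t)+(c_0-\mu\kappa)\left(1+2\int_0^t\big(a(s)-a(2s)\big)ds\right).\tag{3}$$

### 3.2 Non-isotropic regression with $p$ scales

**Model.** The multiple descents of Bodin & Macris (2022, Section 3.2) come from $V^*=I$ and a matrix $U$ with eigenvalues $1,\alpha^{-1},\dots,\alpha^{1-p}$ of equal multiplicity, where $\alpha>1$. In our notation $v_0=0$ and
$$u_j=\phi\alpha^{j-p},\qquad\nu_j=\frac1{p\phi},\qquad v_j=\frac1p\qquad(1\le j\le p).$$

**Analytic result.** For each $p\ge2$ and $\lambda\ge0$, all the conditions of Result 2.2(2) hold for almost every $(\alpha,\phi)$, as shown in Appendix E. For such parameters, the test error needs exactly 28 order parameters with three scales and exactly 44 with four. The ridgeless training error needs at most 7 and 9.

### 3.3 Kernel methods

Let $A=B$ be diagonal, with $p$ distinct positive entries. Then $r_j/q_j$ is the mean square of the coordinates of $\beta^*$ in the $j$-th block. For a non-resonant spectrum, the test error reduces to single integrals precisely when these $p$ mean squares coincide.

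## 4 Conclusion

For finite spectra, the memory created by reusing the data fits into finitely many order parameters. Their number is at most linear in $p$ for the training error and generically quadratic for the test error.

Our lower bounds concern exact descriptions with algebraic right-hand sides. They do not cover approximate closures or resonant spectra, and we make no claim about the numerical stability of (2). It would be interesting to carry out the count for random features and other linear-pencil models, where $\zeta_z$ is still algebraic.

## A Gradient flow calculations

### A.1 A calculus of brackets

For $f,h$ meromorphic at $z=\infty$, define the entire functions
$$\hat f(t)=\frac1{2\pi i}\oint e^{-tz}f(z)\,dz,\qquad[f,h](t)=\frac1{(2\pi i)^2}\oint\!\!\oint e^{-t(x+y)}\mathcal B_{f,h}(x,y)\,dx\,dy,$$
where
$$\mathcal B_{f,h}(x,y)=\frac{f(x)h(y)-f(y)h(x)}{x-y}.$$
The bracket is antisymmetric, and we apply it entrywise to vectors. We have $\widehat{zf}=-\partial_t\hat f$ and $\widehat{f'}=t\hat f$. Moreover,
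$$[f',h]+[f,h']=2t[f,h],\tag{4}$$
$$[zf,h]=-\tfrac12\partial_t[f,h]+\hat f\hat h,\qquad[f,zh]=-\tfrac12\partial_t[f,h]-\hat f\hat h,\tag{5}$$
$$[P,h](t)=\widehat{Ph}(2t)\quad\text{for a polynomial }P,\tag{6}$$
$$[f,h](t)=\int_0^t\big(\hat f(2t-s)\hat h(s)-\hat f(s)\hat h(2t-s)\big)ds\quad\text{if }f,h=O(1/z).\tag{7}$$

For (4), integrate $\partial_x+\partial_y$ by parts, noting that it annihilates $x-y$. For (5), the sum of $\mathcal B_{zf,h}$ and $\mathcal B_{f,zh}$ is $(x+y)\mathcal B_{f,h}$, and their difference is $f(x)h(y)+f(y)h(x)$. For (6), take $|x|>|y|$ and apply Cauchy's formula to each term. For (7), Cauchy's formula reduces the claim to $f=(z-z_1)^{-1}$ and $h=(z-z_2)^{-1}$. Both sides then equal $(e^{-tz_1}-e^{-tz_2})^2/(z_2-z_1)$.

### A.2 The learning curves as brackets

From now on we shift the spectral variable by $\lambda$ and set $w=w(z)=-\zeta_{z-\lambda}$. The equation for $\zeta$ becomes $R(w)=z$, and $k_t$ becomes $(1-e^{-tz})/z$. Let $g_j=1/(w-u_j)$ for $1\le j\le p$, so that
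$$w=z-\kappa-q^Tg,\qquad\theta=c_0+r^Tg=\sum_{j=0}^p\frac{v_jw}{w-u_j}.$$
Since $1-\sum_jq_jg_j(x)g_j(y)=(x-y)/(w(x)-w(y))$, the equation for $\tilde f_1$ gives
$$\tilde f_1=\frac{w(x)-w(y)}{x-y}\sum_{j=0}^p\frac{v_jw(x)w(y)}{(w(x)-u_j)(w(y)-u_j)}=\mathcal B_{w,\theta}.$$
Also $f_2=c_0-\theta$ and $\eta=(z-\lambda)/w$.

For both errors, the two integrands in (1) therefore have the form $xy\,\mathcal B_{f,h}$ and $c_0-zh$, with $f\to1$ and $zh\to c_0$ at infinity. Because $\frac1{2\pi i}\oint\mathcal B_{f,h}\,dy=h(x)$, the double integral equals $c_0-2\hat h+[f,h]$. The single integral equals $2\hat h-2c_0$. Hence
$$\mathcal E_{\rm gen}=\Big[\frac wz,\frac\theta z\Big],\qquad\mathcal E_{\rm train}=\Big[1-\frac\lambda z,\frac{\eta\theta}z\Big].\tag{8}$$

### A.3 Test error

We prove Result 2.1. Let $\xi=(g,g^2)/R'(w)$, with the square taken entrywise. Using $g_ig_j=(g_i-g_j)/(u_i-u_j)$, one checks that $S$ sends $(g,g^2)$ to $(Rg-R'\mathbf 1,\ Rg^2+R'g)$. Therefore
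$$z\xi=S\xi+\psi_0-\Pi^Tg,\qquad g'=-\Pi\xi.\tag{9}$$
Define
$$\psi=\hat\xi,\qquad\tilde\psi(t)=\psi(2t),\qquad X=[\xi,g^T],\qquad a=-\widehat{w/z},\qquad m=\widehat{\theta/z}.$$
The second identity in (9) gives $b=\hat g$. With (4) it also gives $Q=[g,g^T]$. Transforming the first identity gives the equations for $\psi$ and $\tilde\psi$. Bracketing it with $g^T$ and using (5) and (6) gives the equation for $X$. Next, $\dot a=\hat w=-q^Tb$ and $\dot m=-\hat\theta=-r^Tb$. The initial values are coefficients of $1/z$, and $X(0)=0$ by (7).

Two applications of (5) to (8) give
$$[w,\theta/z]=-\tfrac12\dot{\mathcal E}_{\rm gen}-am,\qquad\ddot{\mathcal E}_{\rm gen}=4[w,\theta]+2(ar-mq)^Tb.\tag{10}$$
By (6) and (7), $[w,\theta/z](0)=r^T\mathbf 1-\kappa c_0$, so $\dot{\mathcal E}_{\rm gen}(0)=-2r^T\mathbf 1=-2r^T\tilde b(0)$. By (6),
$$[w,\theta]=-\tfrac12r^T\dot{\tilde b}+(c_0q-\kappa r)^T\tilde b-q^TQr .$$
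These are the last two lines of (2).

For uniqueness, we solve the lines of (2) in order. In the equations for $\psi$, $\tilde\psi$ and $X$, the $1/t$ term acting on the unknown is negative semidefinite. The difference $\delta$ of two solutions thus satisfies $\partial_t|\delta|^2\le C|\delta|^2$ and $\delta(0)=0$, so it vanishes. The remaining lines are quadratures. ∎

If $r=\mu q$, then $\theta=c_0-\mu\kappa+\mu z-\mu w$. Equation (8) becomes
$$\mathcal E_{\rm gen}=\mu[w/z,1]+(c_0-\mu\kappa)[w/z,1/z],$$
and (5)–(7) give (3). So $\ddot{\mathcal E}_{\rm gen}$ is a $\mathbb C(t)$-linear form in $(\psi,\tilde\psi)$. This proves Result 2.2(1) and the "if" part of Result 2.3.

### A.4 Training error

We have $\eta=1+\sum_j\nu_ju_jg_j$, and hence
$$\eta\theta=v_0+\sum_{j=1}^p\big(v_0\nu_ju_j+(z-\lambda)v_j\big)g_j .$$
For $h=\eta\theta/z$, the functions $\hat h$ and $\mathcal H$ thus have the same derivative and the same initial value $c_0$. By (6), $[1,h]=\mathcal H(2t)$. By (5) and (7), $[1/z,h]$ vanishes at $0$ and has derivative $2\mathcal H(t)-2\mathcal H(2t)$. The formula of Result 2.4 now follows from (8).

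It shows that $\ddot{\mathcal E}_{\rm train}$ is a $\mathbb C(t)$-linear form in $(\psi,\tilde\psi)$. When $\lambda=0$, already $\dot{\mathcal E}_{\rm train}$ is such a form in $\tilde\psi$ alone. ∎

## B The reduced system

In Appendices B to D, Assumptions 2.2 hold and $q,r$ are linearly independent. In particular the $s_k$ are distinct.

The $s_k$ are also nonzero. Indeed, $R$ has a zero in each interval $(u_j,u_{j+1})$ with $1\le j<p$. On $(-\infty,u_1)$ it is concave and tends to $-\infty$ at both ends, with $R(0)=\lambda$ and $R'(0)=1-\sum_j\nu_j$. It therefore has two more zeros there, so all $p+1$ zeros are simple.

### B.1 Two Fuchsian systems

For a rational function $f$ of $w$, let $\bar f(z)$ be its mean over the $p+1$ roots $w^0(z),\dots,w^p(z)$ of $R(w)=z$. This is a rational function of $z$. For $f=w$, $g_j$, $\theta$ and $\varepsilon_k:=1/(w-w_k)$ it is a polynomial, since at finite $z$ these functions grow at most like $|z-s_k|^{-1/2}$.

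Let $\sigma_k=g(w_k)^2/R''(w_k)$ and $\tau_k=(q_jg_j(w_k))_j$. Then $\tau_k^T\sigma_k=\frac12$, and partial fractions give
$$g'=-\sum_k\sigma_k\varepsilon_k,\qquad(z-s_k)\varepsilon_k=1-\tau_k^Tg .$$
Subtract the means, and put $\gamma=g-\bar g$, $\rho_k=-\sigma_k(\varepsilon_k-\bar\varepsilon_k)$ and $C_k=\sigma_k\tau_k^T$. We obtain
$$\gamma'=\sum_k\rho_k,\qquad(z-s_k)\rho_k=C_k\gamma.\tag{11}$$

We call this Fuchsian system on $W=\mathbb C^p$ *system 1*. *System 2* is its exterior square. It has the same form on the space $W$ of skew-symmetric matrices, with residues $D_k(M)=C_kM+MC_k^T$. The operators $2C_k$ and $2D_k$ are projectors, of ranks $1$ and $p-1$.

Both systems have irreducible monodromy. The monodromy group of the roots is transitive and generated by transpositions, so it is the symmetric group on $p+1$ letters. The functions $1,g_1,\dots,g_p$ are linearly independent on any $p+1$ distinct points. Hence the branches $\gamma^0,\dots,\gamma^p$, whose sum is zero, span the solutions of system 1. They form the standard representation, which is irreducible, as is its exterior square (Fulton & Harris, 1991, Proposition 3.12).

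### B.2 Their Laplace transforms

Write $C_k$ for the residues of either system and $W_k$ for their images. The *dual system at speed $c>0$* is
$$\dot\rho_k=-cs_k\rho_k-\frac1tC_k\sum_l\rho_l,\qquad\rho_k\in W_k.\tag{12}$$
This duality is classical (Balser et al., 1981), and systems like the dual of system 1 appear in Dubrovin (1996).

Let $K_0=\mathbb C(t)$. For $i=1,2$, let $\mathcal M_i(c)$ be the differential module of $K_0$-linear forms in the unknowns of the dual of system $i$. Their dimensions are $2p$ and $2p(p-1)$.

The function $\hat\rho(ct)$ solves the dual of system 1. The $\varepsilon_k$ and the entries of $\xi$ are two bases of the same space, so $\hat\rho$ is $\psi$ up to a constant change of basis. Now put
$$Y=[\gamma,\gamma^T],\qquad\chi_k=[\rho_k,\gamma^T]+[\gamma,\rho_k^T]\in\sigma_k\wedge\mathbb C^p=\operatorname{Im}D_k .$$
By (4), $\sum_k\chi_k=2tY$. By (5) and (11),
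$$\dot\chi_k=-2s_k\chi_k-\frac1tD_k\sum_l\chi_l+2\big(\hat\rho_kb^T-b\hat\rho_k^T\big).\tag{13}$$
This is the dual of system 2 at speed 2, with a source quadratic in $\psi$. Inserting $w=\bar w-q^T\gamma$ and $\theta=\bar\theta+r^T\gamma$ in (10) gives
$$\ddot{\mathcal E}_{\rm gen}=4\,\hat\omega_1(2t)-4q^TYr+2(ar-mq)^Tb,\qquad\omega_1=(\bar wr+\bar\theta q)^T\gamma.\tag{14}$$
Thus $\ddot{\mathcal E}_{\rm gen}$ lies in the differential field
$$K=K_0(\psi,\tilde\psi,a,m,\chi),$$
which has $2p^2+2p+2$ generators. This proves the upper bound in Result 2.2(2).

Let $\mathcal D=\mathbb C\langle z,\partial_z\rangle$ be the Weyl algebra. Let $\mathcal N_i$ be the $\mathcal D$-module generated by the coordinates of formal unknowns $\gamma\in W$ and $\rho_k\in W_k$, subject to (11). If we set $\partial_z=ct$ and $z=-c^{-1}\partial_t$ and eliminate $\gamma$, we find
$$\mathcal M_i(c)=K_0\otimes_{\mathbb C[t]}\mathcal N_i .$$
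If instead we eliminate the $\rho_k$, we get a $\mathcal D$-linear map $\iota$ from $\mathcal N_i$ to the module of forms $\ell(z)\gamma$ with $\ell$ rational. Its values are regular at $z=0$.

**Lemma B.1.** *The modules $\mathcal M_1(c)$ and $\mathcal M_2(c)$ are simple and not isomorphic, and $\mathcal N_i$ embeds in $\mathcal M_i(c)$. If $\omega\in\mathcal N_i$ has a primitive in $\mathcal M_i(c)$, then $\iota(\omega)$ vanishes at $z=0$.*

*Proof.* We may take $c=1$. The elements $\ell_0(z)\gamma+\sum_k\ell_k(\partial_z)\rho_k$ with polynomial coefficients are stable under $z$ and $\partial_z$, so they exhaust $\mathcal N_i$. Suppose the largest degree among $\ell_1,\dots,\ell_{2p}$ is $j$, attained by $\ell_k$ with leading coefficient $\ell$. The image under $\iota$ then has a pole of order $j+1$ at $s_k$, with coefficient $\ell C_k\prod_{h=1}^j(\frac12-h)\ne0$. It follows that $\iota$ is injective.

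The target of $\iota$ is simple over $\mathbb C(z)$, because the monodromy is irreducible. So the quotient of $\mathcal N_i$ by a nonzero submodule is $\mathbb C[z]$-torsion. By Kashiwara's lemma, such a module is a direct sum of modules $\mathcal D/\mathcal D(z-s)\cong\mathbb C[t]e^{-st}$. If the quotient were nonzero, (12) would have a solution $e^{-st}(xt^j+\text{lower powers})$ with $x\neq0$. At order $t^j$, this forces $s=s_k$ and $x\in W_k$ for some $k$. At order $t^{j-1}$, the $k$-th equation gives $jx=-x/2$, which is impossible. Hence $\mathcal N_i$ is simple.

Since $\mathcal M_i\ne0$, the module $\mathcal N_i$ embeds in it. Every nonzero $\mathcal D$-submodule of $\mathcal M_i$ meets $\mathcal N_i$, and so contains it. Thus $\mathcal M_i$ is simple and determines $\mathcal N_i$. An isomorphism $\mathcal M_1\cong\mathcal M_2$ would therefore force both $2p=2p(p-1)$ and $p=\binom p2$, which is impossible.

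Finally, let $P\in\mathcal M_i$ satisfy $\dot P=\omega$. The polynomials $\Delta(t)$ with $\Delta P\in\mathcal N_i$ form a nonzero ideal. It is stable under differentiation, since $\dot\Delta P=\partial_t(\Delta P)-\Delta\omega$. So $P\in\mathcal N_i$, and $\iota(\omega)=-z\,\iota(P)$. ∎

### B.3 Behaviour at the top edge

Let $\mathcal S$ be the space of quadratic forms in $\psi$ with coefficients in $K_0$.

**Lemma B.2.** *Some entry of $Y$ is not in $\mathcal S$.*

*Proof.* Let $w_+$ be the critical point of $R$ in $(u_p,\infty)$, and let $s_+=R(w_+)$. The function $1/\zeta$ is the Stieltjes transform of a probability measure on $[0,s_+-\lambda]$ (Silverstein & Choi, 1995). Hence $w(z)$ is holomorphic off $[\lambda,s_+]$. Near $s_+$,
$$g(z)=g(s_+)+g^\sharp\sqrt{z-s_+}+\cdots,$$
where $g^\sharp$ is a nonzero multiple of $\sigma_+$.

Let $t=-T\to-\infty$. By Watson's lemma for loop integrals, $e^{-Ts_+}T^{1/2}\psi(-T)$ has an asymptotic series in $1/T$. Every element of $\mathcal S$ is therefore $e^{2Ts_+}$ times a function with an asymptotic expansion in *integer* powers of $T$.

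Put $E(T)=-e^{Ts_+}T^{-3/2}/(2\sqrt\pi)$. The same lemma gives $\widehat{Pg}(-T)/E(T)\to P(s_+)g^\sharp$ for every polynomial $P$. In particular $e^{-ss_+}b(-s)=O((1+s)^{-3/2})$ for $s\ge0$. The identity $\int_0^\infty e^{-zs}b(-s)\,ds=g(z)$ thus extends from large $z$ to $z=s_+$. Dominated convergence in (7) now gives
$$Q(-T)/E(2T)\to g(s_+)g^{\sharp T}-g^\sharp g(s_+)^T .$$
Treating the polynomial $\bar g$ with (6), we obtain
$$Y(-T)/E(2T)\to\gamma(s_+)g^{\sharp T}-g^\sharp\gamma(s_+)^T .$$

This limit is not zero. The vector $\gamma(s_+)$ is a nontrivial combination of the values of $g$ at the $p$ distinct roots of $R=s_+$. These values form an invertible Cauchy matrix, so $\gamma(s_+)\ne0$. Moreover $\tau_+^T\gamma(s_+)=0$ by (11), whereas $\tau_+^Tg^\sharp\ne0$.

Some entry of $Y$ therefore has exact order $e^{2Ts_+}T^{-3/2}$, and it cannot lie in $\mathcal S$. ∎

## C The differential Galois group

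All fields below consist of meromorphic functions on a small disc. We use the Galois correspondence and the following standard facts (van der Put & Singer, 2003).

**(F1)** A finite-dimensional differential submodule of a Picard–Vessiot field $F$ has all its solutions in $F$. The modules with this property are closed under subquotients and correspond to the representations of the Galois group.

**(F2)** (Ostrowski) Primitives of elements of a differential field $L$ are algebraically dependent over $L$ only if a nontrivial constant linear combination of them lies in $L$.

**(F3)** Adjoining to the base field an algebraic element, a primitive or an exponential replaces the Galois group by a closed subgroup. That subgroup has finite index, or is normal with commutative quotient.

**(F4)** (Ramis; see also Mitschi, 1996) Consider a direct sum of systems (12) with the same speed. It is regular singular at $0$. At infinity it has a formal fundamental matrix $(I+O(1/t))\,t^{-1/2}\operatorname{diag}(e^{-cs_kt})$, which splits the solution space into blocks indexed by $k$. Its Galois group over $K_0$ is the Zariski closure of the group generated by:

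- the formal monodromy $-I$;
- the exponential torus, which acts on block $k$ through the character attached to $e^{-cs_kt}$;
- the Stokes matrices, each of which is block unitriangular for some order of the blocks.

Fix a finite set of positive speeds containing $1$ and $2$. Let $F_0$ be the Picard–Vessiot field of the $\mathcal M_1(c)$ for these speeds. Let $F$ be that of the same modules together with $\mathcal M_2(2)$.

**Lemma C.1.** *The Galois group of $F/K_0$ is reductive and contains the product of the special linear groups of all these systems.*

For $\mathcal M_1$ alone this is essentially due to Katz (1990, Chapter 7), from whom we borrow the condition of distinct differences. See also Fresán & Jossen (2021). The argument below also handles $\mathcal M_2$, whose exponents have multiplicity $p-1$.

*Proof.* The group is reductive because it has a faithful semisimple representation.

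*One speed.* Take the one or two systems of a given speed. Let $\mathbb V_i$ be their solution spaces, $G$ their joint Galois group, and $\mathfrak g$ its Lie algebra. Let $\pi_k$ be the projector on block $k$. By non-resonance, the exponential torus acts on the off-diagonal blocks by distinct nontrivial characters. Hence $\mathfrak g_{kl}:=\pi_k\mathfrak g\pi_l$ is contained in $\mathfrak g$ for $k\ne l$.

Let $\mathcal A$ be the associative algebra generated by the $\pi_k$ and the $\mathfrak g_{kl}$. The logarithm of a Stokes matrix lies in $\mathfrak g$ and has zero diagonal blocks, so it lies in $\mathcal A$. By (F4), $G\subset\mathcal A$. By Lemma B.1 and Burnside's theorem, $\mathcal A=\prod_i\operatorname{End}\mathbb V_i$.

Consider a product $M_1\cdots M_h$ with $M_i\in\mathfrak g_{k_{i-1}k_i}$, where $k_0\ne k_h$ and at least three different indices occur. We claim that it lies in $\mathfrak g$, and argue by induction on $h$. Some three consecutive indices $(k,j,l)$ are distinct. The product of the two corresponding factors equals their commutator, so it lies in $\mathfrak g_{kl}$. This settles $h=2$. For $h\ge3$ it lets us delete the middle index, and we conclude by induction if three different indices remain. If they do not, then $j$ occurs only once and every other index is $k$ or $l$. The original sequence then contains $(l,k,j)$ or $(j,l,k)$, and we delete the middle of that triple instead. This keeps $j$ and both endpoints, so induction applies.

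For distinct $k,j,l$, the space $\pi_k\mathcal A\pi_l$ is spanned by $\pi_k\mathcal A\pi_j\mathcal A\pi_l$, because every block of every $\mathbb V_i$ is nonzero. By the claim it lies in $\mathfrak g$. There are $2p\ge3$ blocks, so this covers all $k\ne l$. These spaces generate $\prod_i\mathfrak{sl}(\mathbb V_i)$.

*Several speeds.* By the Goursat–Kolchin–Ribet argument (Katz, 1990, Section 1.8), it suffices to show that the derived Lie algebra maps onto each pair of factors $\mathfrak{sl}$. If it does not, its image is the graph of an isomorphism between two factors of speeds $c\ne c'$. This isomorphism commutes with the exponential torus. Comparing weights gives $\{c(s_k-s_l)\}=\{c'(s_k-s_l)\}$, which fails for the elements of largest modulus. ∎

**Lemma C.2.** *Let $\mathcal M\subset F$ be a finite-dimensional differential module. If $\omega\in\mathcal M$ has a primitive in $F$, then it has one in $\mathcal M$.*

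*Proof.* Let $P\in F\setminus\mathcal M$ be a primitive. The module $\mathcal M+K_0P$ is semisimple by (F1) and Lemma C.1. A complement of $\mathcal M$ is spanned by some $P-P_0$ with $P_0\in\mathcal M$. Its derivative lies both in the complement and in $\mathcal M$, so it is zero. ∎

## D Counting the order parameters

### D.1 Independence of the one-time variables

By Lemma C.1, the Galois orbit of a tuple of nonzero solutions, one for each system, is Zariski dense. Their entries are therefore algebraically independent over $K_0$. This applies to $(\psi,\tilde\psi,\chi^{\rm h})$, where $\chi^{\rm h}$ is any nonzero solution of (13) without its source.

Next, $a$ and $m$ are algebraically independent over $F$. Otherwise, by (F2), some $(\delta_1q+\delta_2r)^Tb$ with $(\delta_1,\delta_2)\ne0$ has a primitive in $F$. By Lemmas C.2 and B.1, the constant vector $\delta_1q+\delta_2r$ then vanishes. This contradicts the independence of $q$ and $r$.

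### D.2 Independence of the two-time variables

**Lemma D.1.** *Let $L$ be obtained from $F_0$ by finitely many adjunctions as in (F3). Then the $2p(p-1)$ coordinates of $\chi$ are algebraically independent over $L$.*

*Proof.* The solutions of (13) form an affine space $\chi+\mathbb V$. The group $H=\operatorname{Gal}(F(\chi)/F_0)$ acts faithfully on it, and its linear parts include $SL(\mathbb V)$ by Lemma C.1. Its translations thus form either $\mathbb V$ or $0$. In the first case, $H$ contains $SL(\mathbb V)\ltimes\mathbb V$.

In the second case $H$ is reductive, so it fixes a solution, whose entries lie in $F_0$. Suppose this solution were $\chi$. Then $\mathcal S+\operatorname{span}_{K_0}\chi$ would be a differential submodule of $F_0$. Its quotient by $\mathcal S$ is nonzero by Lemma B.2, so it is isomorphic to the simple module $\mathcal M_2(2)$. By (F1) we would get $F=F_0$, contradicting Lemma C.1. So $H$ contains a copy of $SL(\mathbb V)$ whose fixed point is not $\chi$.

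In both cases, $H$ has a connected perfect subgroup under which the orbit of $\chi$ is dense. By (F3), this subgroup remains in the Galois group over $L$. A polynomial over $L$ that vanishes at $\chi$ therefore vanishes identically. ∎

Taking $L=F_0(a,m)$, we conclude that $\operatorname{trdeg}_{K_0}K=2p^2+2p+2$.

### D.3 The test error sees every variable

**Lemma D.2.** *The field $K$ is algebraic over $K_0\langle\ddot{\mathcal E}_{\rm gen}\rangle$.*

*Proof.* Let $\mathcal T$ be the differential module spanned by $\mathcal S$ and the entries of $\tilde\psi$, $\chi$, $a\psi$ and $m\psi$. By the independence just proved,
$$\mathcal T/\mathcal S\cong\mathcal M_1(2)\oplus\mathcal M_2(2)\oplus\mathcal M_1(1)\oplus\mathcal M_1(1).$$
The three simple modules here are pairwise non-isomorphic by Lemma C.1. By (14), $\ddot{\mathcal E}_{\rm gen}$ has components
$$(4\omega_1,\ 4\omega_2,\ 2r^Tb,\ -2q^Tb),$$
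where $\omega_2\in\mathcal N_2$ is the form $M\mapsto-q^TMr$.

Since $q,r$ are independent and $\bar w$ has degree one, $\omega_1$ and $\omega_2$ are nonzero. The last two components are linearly independent over $\mathbb C$. By Schur's lemma, no nonzero map from $\mathcal T/\mathcal S$ to a simple module annihilates $\ddot{\mathcal E}_{\rm gen}$. The module $\mathcal U$ generated by $\ddot{\mathcal E}_{\rm gen}$ therefore satisfies $\mathcal U+\mathcal S=\mathcal T$.

If $\mathcal U\cap\mathcal S=0$, then $\mathcal U\cong\mathcal T/\mathcal S$ has all its solutions in $F$. This gives $\mathcal T\subset F$ and $a\in F$, contradicting D.1. So $\mathcal U$ meets $\mathcal S\cong\operatorname{Sym}^2\mathcal M_1(1)$, which is simple by Lemma C.1. Hence $\mathcal U=\mathcal T$. Every generator of $K$ is algebraic over $K_0(\mathcal T)$. ∎

*Proof of Result 2.3.* The functions $1,g_1,\dots,g_p$ form a basis of $\mathbb C(w)$ over $\mathbb C(z)$. For $f\in\mathbb C(w)$, there is thus a nonzero polynomial $\Delta$ such that $\Delta(-\partial_t)\hat f$ is a $K_0$-linear form in $\psi$. This equation for $\hat f$ has constant coefficients, so it is solved by exponentials and primitives.

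For a suitable set of speeds, every single-integral field is therefore contained in a field $L$ as in Lemma D.1. The coordinates of $\chi$ are independent over $L$, and they are algebraic over $K_0\langle\mathcal E_{\rm gen}\rangle$ by Lemma D.2. ∎

### D.4 The last two integrations

We finish the proof of Result 2.2(2). The functions $\dot{\mathcal E}_{\rm gen}$ and $t\dot{\mathcal E}_{\rm gen}-\mathcal E_{\rm gen}$ are primitives of $\ddot{\mathcal E}_{\rm gen}$ and $t\ddot{\mathcal E}_{\rm gen}$. Let $\mathcal I$ be the space of pairs $(\delta_1,\delta_2)\in\mathbb C^2$ for which $(\delta_1+2\delta_2t)\ddot{\mathcal E}_{\rm gen}$ has a primitive in $K$. By Lemma D.2 and (F2),
$$\operatorname{ord}\mathcal E_{\rm gen}=2p^2+2p+4-\dim\mathcal I .$$

Let $(\delta_1,\delta_2)\in\mathcal I$ be nonzero, with primitive $P$. View $P$ as a rational function of $(\tilde\psi,\chi)$ over $K_0(\psi,a,m)$. Let $P_N$ be the ratio of the top homogeneous parts of its numerator and denominator, and let $N$ be the degree of $P_N$.

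The derivation of $K$ is the sum of two parts. One is a derivation $\partial_0$ that preserves homogeneity. The other comes from the source in (13) and lowers the degree by one. Since $\dot P$ has degree one, there are two possibilities:
$$N>1\ \text{ and }\ \partial_0P_N=0,\qquad\text{or}\qquad N=1\ \text{ and }\ \partial_0P_1=4(\delta_1+2\delta_2t)(\omega_1+\omega_2).$$

Substitute $\chi^{\rm h}$ for $\chi$. By D.1, this embeds $(K,\partial_0)$ in $F(a,m)$ with its usual derivative. The first case is then impossible, because $P_N$ is not a constant.

In the second case, note that the derivations $\partial/\partial a$ and $\partial/\partial m$ of $F(a,m)$ over $F$ commute with $\partial_t$. So $\partial P_1/\partial a$ and $\partial P_1/\partial m$ are constants. They are homogeneous of degree one, hence zero, and $P_1\in F$.

Apply Lemma C.2 to $\mathcal M_1(2)\oplus\mathcal M_2(2)$, and then Lemma B.1, recalling that $2t=\partial_z$ at speed 2. We find that $(\delta_1+\delta_2\partial_z)\iota(\omega_i)$ vanishes at $z=0$ for $i=1,2$.

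Now evaluate $\omega_1$ on the solution $\gamma^j-\gamma^i$ of system 1, and $\omega_2$ on the solution $\gamma^i\gamma^{jT}-\gamma^j\gamma^{iT}$ of system 2. The two values add up to $w^i\theta(w^j)-w^j\theta(w^i)$. With $\mathbf w=(w^i)_{i=0}^p$ and $\boldsymbol\theta=(\theta(w^i))_{i=0}^p$, we obtain
$$(\delta_1+\delta_2\partial_z)(\mathbf w\wedge\boldsymbol\theta)=0\quad\text{at }z=0.\tag{15}$$

On the zeros of $R$ we have $w=-\kappa-q^Tg$ and $\theta=c_0+r^Tg$, so $\mathbf w\wedge\boldsymbol\theta\ne0$ at $z=0$. Hence $\delta_2\ne0$, and $\dim\mathcal I\le1$.

Wedging (15) with $\mathbf w$ gives $\mathbf w\wedge\mathbf w'\wedge\boldsymbol\theta=0$, where $\mathbf w'=(1/R'(w^i))_i$. The independence condition of Result 2.2(2) excludes this, so under that condition $\mathcal I=0$. ∎

## E Applications and calculation details

Fix $p\ge2$ and $\lambda\ge0$. The condition on differences says that a symmetric polynomial in the $s_k$ is nonzero. The independence condition says that the Gram determinant of three real vectors is nonzero, and this determinant is symmetric in the zeros of $R$. Both quantities are therefore rational functions of $(u,\nu,v)$. In the model of Section 3.2 they are rational functions of $(\alpha,\phi)$.

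Isotropy and the interpolation threshold are proper algebraic conditions, and the teacher of Section 3.2 is never isotropic. It thus suffices to find one model of Section 3.2 that satisfies the first two conditions.

Take $\alpha=3$, and put $\hat u_j=3^{j-p}$ and $\nu=1/(p\phi)$. As $\phi\to\infty$, the critical values satisfy
$$\frac{s_j^\pm-\kappa}\phi=\hat u_j\big(1\pm2\sqrt\nu\big)+O(\nu).$$
The numbers $\hat u_i-\hat u_j$ with $i\ne j$ are distinct and nonzero. For fixed $i\ne j$, the four numbers $\pm\hat u_i\pm\hat u_j$ are distinct. The $2p$ numbers $\pm\hat u_j$ are distinct too. So all the differences of critical values are distinct for large $\phi$.

The zeros of $R$ satisfy $w^0/\phi=O(\nu)$ and $w^j/\phi=\hat u_j(1-\nu)+O(\nu^2)$ for $j\ge1$. On these zeros,
$$\frac w\phi\to(0,\hat u_1,\dots,\hat u_p),\qquad-p\nu\,\theta\to(0,1,\dots,1),\qquad\frac1{R'}\to(1,0,\dots,0).$$
The three limits are linearly independent. This proves Result 2.2(3) and the statement of Section 3.2. ∎
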